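# Maximum-Likelihood Training of Cycle-Free Length-Dependent Grammars with Learned Length Splits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weinberg and Nebel showed that relative frequencies are a maximum-likelihood estimator for length-dependent stochastic context-free grammars, provided that lengths are grouped consistently with the grammar and are split uniformly among the symbols of a rule. We remove both restrictions for cycle-free grammars trained from parse trees. For a fixed grammar and words of length at most $n$, the enlarged model has $O(n)$ parameters, and its log-likelihood can be maximised to within $\varepsilon$ in time polynomial in $n$, the size of the data and $\log(1/\varepsilon)$. Given $N$ independent trees from any member of the model, the maximum-likelihood estimator has expected error $O(\sqrt{n/N})$ in total variation. This bound has no logarithmic factor in $n$ or $N$ and needs no lower bound on the true probabilities. It is optimal for every such grammar with an infinite language. In contrast, uniform splits can leave an error tending to 1 whatever the amount of data, and relative frequencies for all splits can require $\Omega(n^2)$ trees.

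**Keywords:** stochastic context-free grammar; length-dependency; maximum likelihood; log-linear model

## 1. Introduction

The secondary structures of an RNA molecule can be encoded as parse trees of its sequence. A stochastic context-free grammar (SCFG) trained on known structures then predicts a structure by returning the most probable tree ([1,2]). Weinberg and Nebel ([3]) refined this approach with length-dependent SCFGs (LSCFGs), in which the probability of a rule depends on the length of the subword it generates. The model has also been used for sampling structures ([4]).

Their main result, Theorem 3 of [3], states that relative frequencies maximise the likelihood of a set of trees, as they do for ordinary SCFGs ([5]). It rests on two restrictions. First, lengths may share their probabilities only if the same rules are available for all of them. Second, the length of a subword is divided uniformly at random among the symbols on the right-hand side of a rule. Weinberg and Nebel point out that full tables for these splits are too large and that their training results do not cover more compact descriptions. The second restriction is serious: because of it, an LSCFG cannot in general approximate an ordinary SCFG with the same rules.

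We give each symbol on a right-hand side a weight for each length, and choose a split with probability proportional to the product of the weights. Lengths may be grouped arbitrarily. Throughout, the grammar is cycle-free and the data are parse trees of length at most $n$.

Existence and characterisation of the estimator follow the classical theory of log-linear models ([6,7]), and its computation follows the approach used for maximum-entropy distributions ([8]). The main work lies in bounding its error, since it has no closed form in general and may lie on the boundary of the model.

Wilks' theorem ([9]) suggests a Kullback–Leibler error of order $n/N$ from $N$ trees, but it is asymptotic. Finite-sample versions such as [10] impose regularity conditions at the true parameter. Without such conditions, counting the values of the sufficient statistic ([6]) loses a logarithmic factor, as do the Vapnik–Chervonenkis bounds for $\rho$-estimators ([11]). Bounds without this loss are known for the unrestricted multinomial distribution ([12]), but applying them to every split table gives order $n^2/N$ already for binary rules. We prove the optimal order $n/N$ for a fixed grammar and ungrouped lengths, uniformly over all sources in the model. The corresponding bound in total variation holds for every grouping. The key is an inequality for log-linear models with sparse integer features (Theorem 7), which to our knowledge is new.

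Section 2 defines the model. Section 3 extends Theorem 3 of [3] to it, and Section 4 proves matching bounds on the error. Section 5 compares the estimator with the two alternatives discussed in [3].

## 2. Formal Definitions

Let $G=(I,T,R,S)$ be a context-free grammar of size $|G|=|I|+\sum_{A\to\alpha\in R}(1+|\alpha|)$. We always assume that $G$ is *cycle-free*, that is, there is no derivation $A\Rightarrow^+A$. Empty rules and chain rules are allowed, and all four RNA grammars of [3] are cycle-free.

The *length* of a tree, or of a node, is the number of terminal leaves below it. We fix $n\ge1$ such that $L(G)$ contains a word of length at most $n$, and consider only lengths in $\{0,\dots,n\}$. Logarithms are natural. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $d_{TV}$ for total variation distance and $H$ for entropy.

**Definition 1.** A symbol $A\in I$ is *feasible* for $l$ if it derives a terminal word of length $l$. Let the right-hand side of a rule $r$ contain $t$ terminals and the intermediate symbols $B_1,\dots,B_s$, where $s\ge0$. A *split* of $l$ for $r$ is a tuple $(i_1,\dots,i_s)$ with sum $l-t$ such that each $B_j$ is feasible for $i_j$. The rule is *feasible* for $l$ if a split exists.

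A tree is generated by three kinds of *decisions*:

- The start decision chooses a length $l$ for which $S$ is feasible, and calls $(S,l)$.
- The decision $(A,l)$, for $A$ feasible for $l$, chooses a rule $r$ of $A$ that is feasible for $l$, and calls $(r,l)$.
- The decision $(r,l)$, for $r$ feasible for $l$, chooses a split and calls $(B_1,i_1),\dots,(B_s,i_s)$.

Let $\Omega_c$ be the set of options of decision $c$, let $\Omega$ be the disjoint union of these sets, and let $c(\omega)$ be the decision to which $\omega$ belongs. A *policy* $p=(p_\omega)_{\omega\in\Omega}$ consists of a probability distribution on each $\Omega_c$. The probability $P(\Delta)$ of a parse tree $\Delta$ is the product of the probabilities of the options it uses.

The tree probabilities belonging to policies $\hat p$, $p^*$, and so on are denoted by $\hat P$, $P^*$, and so on.

**Lemma 1.** *Every policy defines a probability distribution on the parse trees of length at most $n$. In particular, the resulting grammar is consistent: its word probabilities sum to 1.*

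*Proof.* Lengths never increase along a chain of calls. If a chain led from $(A,l)$ back to $(A,l)$, everything generated beside it would have length 0, giving $A\Rightarrow^+A$. Hence the call relation is acyclic and the process terminates. Its runs correspond bijectively to the parse trees of length at most $n$. □

**Definition 2.** Let $Q$ and $Q'$ be arbitrary partitionings of $\mathbb N$. Choose positive weights $v(l)$, $u(r,l)$ and $g(r,j,i)$, where $u(r,\cdot)$ is constant on each class of $Q$ and $g(r,j,\cdot)$ is constant on each class of $Q'$. In the associated *weighted policy*, the three kinds of decisions choose their options with probabilities proportional to

$$v(l),\qquad u(r,l),\qquad \prod_{j=1}^s g(r,j,i_j),$$

respectively. The model $\mathcal M(Q,Q')$ consists of the weighted policies and their limits. If all classes of both partitionings are singletons, we write $\mathcal M$. Thus $\mathcal M(Q,Q')\subseteq\mathcal M$.

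There are $d\le |G|(n+1)$ weights. If $\theta\in\mathbb R^d$ lists their logarithms, a weighted policy has the form

$$\log p_\omega=\theta\cdot x_\omega-a_{c(\omega)}. \tag{1}$$

Here $a_c$ is a normalising constant, and $x_\omega\in\{0,1\}^d$ marks the at most $|G|$ weights that occur in option $\omega$.

Following [3], we call $Q$ *consistent with $G$* if each rule is feasible for all or none of the lengths in each class. For such $Q$ and $Q'=\{\mathbb N\}$, rule probabilities are constant on classes and splits are uniform. This is the model of Theorem 3 in [3]. (There, feasibility is phrased in terms of positive probability, but the proof treats the number of splits as independent of the probabilities, as in Definition 1.)

The next lemma uses the telescoping argument of the recursive method for random generation ([13]; see [14] for weighted grammars).

**Lemma 2.** *Consider a distribution on the parse trees of length at most $n$ that is proportional to a product of nonnegative factors: $w_0(l)$ for the length of the tree, and $w(r,l)$ for each application of a rule $r$ with length $l$. This distribution is generated by a policy in $\mathcal M$.*

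*Proof.* First let all factors be positive. Let $Z_A(l)$ be the sum, over the trees of length $l$ with root $A$, of the product of their rule factors. Put $Z_r(l)=\sum\prod_jZ_{B_j}(i_j)$, summing over the splits of $l$ for $r$. For feasible arguments choose

$$v(l)=w_0(l)Z_S(l),\qquad u(r,l)=w(r,l)Z_r(l),\qquad g(r,j,i)=Z_{B_j}(i).$$

The two decisions at a node $A$ together contribute $w(r,l)\prod_jZ_{B_j}(i_j)/Z_A(l)$. In the product over a tree, these values of $Z$ cancel with each other and with the one in $v$.

For nonnegative factors, add $\eta>0$ to each of them and take a convergent subsequence of policies as $\eta\to0$. □

So $\mathcal M$ contains every SCFG and every LSCFG on $G$, conditioned on length at most $n$.

**Note 1.** The Earley parser of [3] handles weighted policies with the same asymptotic cost. It multiplies by $g(r,j,i)$ when the dot passes $B_j$ over a subword of length $i$. On completing the rule, it multiplies by the rule probability and divides by the total weight of the splits. These totals are convolutions and can be tabulated with $O(|G|n^2)$ operations.

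**Note 2.** Some assumption on cycles is needed even for the consistency statement in Lemma 2 of [3]. Take

$$S\to A\mid a^5C,\qquad A\to AB\mid a^3\mid a^5C,\qquad B\to\epsilon\mid aa,\qquad C\to\epsilon\mid a.$$

Grouping only the lengths 5 and 6 is consistent with this grammar. Train on $S\Rightarrow A\Rightarrow AB\Rightarrow a^3B\Rightarrow a^5$ and $S\Rightarrow a^5C\Rightarrow a^6$. At length 6, relative frequencies give $S\to A$ probability $1/2$ and $A\to AB$ probability 1. The only split of 6 for the latter rule is $(6,0)$, so probability $1/4$ is lost to an infinite derivation.

## 3. Estimating the Rule Probabilities and the Splits

Let $\mathcal T$ be a list of $N\ge1$ parse trees of length at most $n$, with likelihood $L(\mathcal T,p)=\prod_{\Delta\in\mathcal T}P(\Delta)$. Let $f_\omega$ count the uses of option $\omega$ in $\mathcal T$, and put $m_c=\sum_{\omega\in\Omega_c}f_\omega$. Then $\log L(\mathcal T,p)=\sum_\omega f_\omega\log p_\omega$, with the convention $0\log0=0$.

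**Theorem 3.** *Let $G$ be cycle-free and let $Q,Q'$ be arbitrary. The likelihood attains its maximum on $\mathcal M(Q,Q')$. A policy $\hat p\in\mathcal M(Q,Q')$ is a maximiser if and only if the fitted counts $\nu_\omega=m_{c(\omega)}\hat p_\omega$ satisfy*

$$\sum_\omega \nu_\omega x_\omega=\sum_\omega f_\omega x_\omega. \tag{2}$$

*In that case, for every $p\in\mathcal M(Q,Q')$,*

$$\log L(\mathcal T,\hat p)-\log L(\mathcal T,p)=\sum_\omega\nu_\omega\log\frac{\hat p_\omega}{p_\omega}. \tag{3}$$

*The word lengths receive their relative frequencies. If $Q$ is consistent with $G$, then, whatever $Q'$ is, the rules of $A$ receive their relative frequencies in each class of $Q$ in which $A$ was observed.*

*Proof.* The model is compact and the likelihood is continuous. Hence a maximiser $\hat p$ exists, and its likelihood is positive.

For $s\in\mathbb R$ and $\theta\in\mathbb R^d$, multiply each probability by $e^{s\theta\cdot x_\omega}$ and renormalise each decision. This map is continuous and preserves the weighted policies, so it preserves the model. Applied to $\hat p$, it gives a log-likelihood whose derivative at $s=0$ is $\theta\cdot\sum_\omega(f_\omega-\nu_\omega)x_\omega$. This vanishes for all $\theta$, which proves (2).

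Conversely, assume (2). Both $f$ and $\nu$ have sum $m_c$ on $\Omega_c$. Thus (1) gives

$$\sum_\omega f_\omega\log p_\omega=\sum_\omega\nu_\omega\log p_\omega$$

for every weighted policy. Both sides are continuous functions of $p$ with values in $[-\infty,0]$, so the identity holds on the whole model. At $\hat p$ the right side is finite, and subtraction gives (3). The right side of (3) is a nonnegative combination of divergences, so $\hat p$ is a maximiser.

The coordinates of (2) belonging to $v$ give the claim on word lengths. If $Q$ is consistent with $G$, the probability of a rule $r$ of $A$ is constant on each class $q$. The coordinate belonging to $r$ and $q$ then says that this probability, times the number of nodes $A$ with length in $q$, equals the number of applications of $r$ with length in $q$. □

For cycle-free grammars, Theorem 3 of [3] is the case of consistent $Q$ and $Q'=\{\mathbb N\}$. By Lemma 2, the maximum over $\mathcal M$ is at least the likelihood of every SCFG and every consistent LSCFG on $G$.

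**Note 3.** The split probabilities are in general not ratios of counts. Take $S\to AA$, $A\to aA\mid\epsilon$, and four trees with root splits $(1,0),(1,0),(2,1),(0,2)$. In $\mathcal M$, Equation (2) forces

$$\nu_{01}=\nu_{12}=\nu_{20}=t,\qquad \nu_{10}=2-t,\qquad \nu_{21}=\nu_{02}=1-t,\qquad\nu_{11}=0.$$

The product form implies $\nu_{01}\nu_{12}\nu_{20}=\nu_{10}\nu_{21}\nu_{02}$. Hence $2t^3-4t^2+5t-2=0$, and $t$ is irrational. Since $\nu_{11}=0$, the example also shows why limits are included in Definition 2.

For ungrouped lengths, the difference in (3) is a divergence between distributions of whole trees.

**Lemma 4.** *If $\hat p$ maximises the likelihood on $\mathcal M$, then for all $p\in\mathcal M$,*

$$\log L(\mathcal T,\hat p)-\log L(\mathcal T,p)=N\,D(\hat P\|P).$$

*Proof.* Let $e(\omega,c)$ be the number of calls that option $\omega$ makes to decision $c$. Since all classes are singletons, this is a linear function of $x_\omega$. For $c=(r,l)$ it is the coordinate of $u(r,l)$. For $c=(A,l)$ it is the sum of the coordinates of $g(r,j,l)$ over the positions $(r,j)$ holding $A$, plus that of $v(l)$ if $A=S$.

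The start decision occurs $N$ times. For every other decision, (2) gives

$$m_c=\sum_\omega f_\omega e(\omega,c)=\sum_\omega m_{c(\omega)}\hat p_\omega e(\omega,c).$$

The expected numbers of decisions in $N$ trees drawn from $\hat P$ satisfy the same equations. These have a unique solution because the call relation is acyclic. Hence $\nu_\omega$ is the expected number of uses of $\omega$ in $N$ such trees, and the right side of (3) equals $N D(\hat P\|P)$. □

**Theorem 5.** *Fix a cycle-free $G$. Given $n$, $\mathcal T$, the restrictions of $Q,Q'$ to $\{0,\dots,n\}$ and $0<\varepsilon<1$, one can compute a rational $\theta$ whose policy has log-likelihood within $\varepsilon$ of the maximum on $\mathcal M(Q,Q')$. The time is polynomial in $n$, the size of $\mathcal T$ and $\log(1/\varepsilon)$.*

*Proof.* The log-likelihood $F(\theta)$ is concave. We first bound the region that has to be searched. Put $W=\sum_\omega f_\omega$ and $\beta=W\log|\Omega|+\log(2W|\Omega|/\varepsilon)$.

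Take any $\theta$ with $F(\theta)\ge F(0)$. For each $c$ choose $\omega_c\in\Omega_c$ maximising $\theta\cdot x_\omega$, and call $\theta\cdot(x_\omega-x_{\omega_c})\le0$ the *gap* of $\omega\in\Omega_c$. An observed option has gap at least

$$\log p_\omega\ge F(\theta)\ge F(0)\ge-W\log|\Omega|\ge-\beta.$$

Keeping the $\omega_c$ fixed, consider the polyhedron of all $\theta'$ for which every gap that was at least $-\beta$ is unchanged and every other gap is at most $-\beta$. It contains $\theta$. For each decision, the sum of the exponentials of the gaps was at least 1 and grows by at most $|\Omega|e^{-\beta}$. Thus every point of the polyhedron satisfies

$$F(\theta')\ge F(\theta)-W|\Omega|e^{-\beta}\ge F(\theta)-\varepsilon/2.$$

A minimal face of the polyhedron is the solution set of some of its constraints, taken as equations. Their rows are integer vectors of norm at most $2|G|$, and their right sides have absolute value at most $\beta$. By Cramer's rule and Hadamard's inequality, there is a solution with $\|\theta'\|_\infty\le d(2|G|)^d\beta$. It therefore suffices to maximise $F$ to within $\varepsilon/2$ on a cube whose side has polynomially many bits.

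For fixed $G$, the size of $\Omega$ is polynomial in $n$. After subtracting the largest exponent in each decision, $F$ can be evaluated at a rational point to $b$ binary places in time polynomial in $b$ and the input. The ellipsoid method maximises a concave function with such an evaluation procedure over a cube, to additive error $\varepsilon/2$, in time polynomial in the description of the cube and $\log(1/\varepsilon)$ ([15], Theorem 4.3.13). □

## 4. Determining the Error of the Estimate

By Lemma 4, we have to bound how far the maximal log-likelihood exceeds that of the source. One difficulty is that the numbers $m_c$ are random and depend on earlier choices. It will suffice to know them up to a fixed factor. Put

$$\gamma=1.002,\qquad t_c=\lceil\log_\gamma(1+m_c)\rceil,\qquad \bar m_c=\gamma^{t_c}-1.$$

Since $m_c$ is a nonnegative integer,

$$m_c\le\bar m_c\le1.004\,m_c. \tag{4}$$

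The letter $C$ denotes absolute constants, which may differ between occurrences.

**Lemma 6.** *If the trees of $\mathcal T$ are drawn independently from one policy, then $t=(t_c)_c$ satisfies $H(t)\le Cn|G|\log|G|$, whatever $N$ is.*

*Proof.* Suppose decision $c$ occurs at most $b$ times in any tree, and let $\mu=\mathbb E m_c$. Then $\operatorname{Var}m_c\le b\mu$, so Chebyshev's inequality gives $\mu\Pr(m_c<\mu/2)\le4b$. The ratio $\xi=(1+m_c)/(1+\mu)$ therefore satisfies

$$\mathbb E\xi=1,\qquad \mathbb E\xi^{-1}\le2+(1+\mu)\Pr(m_c<\mu/2)\le3+4b.$$

By Jensen's inequality, $\mathbb E|\log\xi|\le\mathbb E\log(\xi+\xi^{-1})\le\log(4+4b)$. So the expected distance of $t_c$ from the integer $\lceil\log_\gamma(1+\mu)\rceil$ is at most $a=1+\log_\gamma(4+4b)$.

A variable with values in $\mathbb N$ and mean at most $2a$ has entropy at most $1+\log(1+2a)$, by comparison with the geometric distribution. Enumerating the integers by their distance from $\lceil\log_\gamma(1+\mu)\rceil$ gives

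$$H(t_c)\le C+\log\log(4+4b).$$

There are at most $|G|$ decisions for each length $l$. Two nodes with the same symbol and length are never nested. For $l\ge1$ we may thus take $b=n/l$. Since

$$\sum_{l=1}^n\log(1+n/l)=\log\binom{2n}{n}\le2n,$$

these decisions contribute at most $Cn|G|$ in total.

For $l=0$ we may take $b=|G|^{|G|(n+1)}$, because a path contains at most $|I|(n+1)$ intermediate symbols. These decisions contribute at most $C|G|\log(|G|(n+1))$. The count of the start decision is constant. Subadditivity of entropy completes the proof. □

The next theorem does not refer to grammars. Its proof constructs a short random list of alternatives, one of which fits well whenever the best alternative does. Bounding likelihood ratios through short lists is a standard idea ([16]). The random choice of a basis in Step 2 is adapted from Karger's contraction argument and its version for linear codes ([17,18]).

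**Theorem 7.** *Let a finite set $\Omega$ be partitioned into sets $\Omega_c$, each carrying a positive probability distribution $(p_\omega)$. Let $d,k\ge1$ be integers, and let each $x_\omega\in\mathbb N^d$ have coordinate sum at most $k$. Let $f_\omega\in\mathbb N$ be random counts such that, for every family $p'$ of positive distributions on the $\Omega_c$,*

$$\mathbb E\prod_\omega(p'_\omega/p_\omega)^{f_\omega}\le1. \tag{5}$$

*Define $m_c$ and $t$ from these counts as above. For $h:\Omega\to\mathbb R$ put*

$$\lambda_\omega=m_{c(\omega)}p_\omega,\qquad \Phi(h)=\sum_\omega\bigl(f_\omega h_\omega-\lambda_\omega(e^{h_\omega}-1)\bigr),\qquad \Lambda=\sup_{\theta\in\mathbb R^d}\Phi(\theta\cdot x).$$

*Then $\mathbb E\Lambda\le C\bigl(d\log(2k)+H(t)\bigr)$.*

*Proof.* For fixed $h$, put $Z_c=\sum_{\omega\in\Omega_c}p_\omega e^{h_\omega}$ and apply (5) to $p'_\omega=p_\omega e^{h_\omega}/Z_{c(\omega)}$. Since $\log Z_c\le Z_c-1$, we obtain

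$$\mathbb Ee^{\Phi(h)}\le1. \tag{6}$$

Fix a value $\tau$ of $t$ and a number $z\ge d$. We will bound the probability of the event

$$\mathcal A=\{\Lambda>z,\ t=\tau\}.$$

Let $\bar\lambda_\omega=(\gamma^{\tau_{c(\omega)}}-1)p_\omega$. These numbers are not random, and on $\mathcal A$ we have $\lambda\le\bar\lambda\le1.004\lambda$ by (4). For $V\subseteq\Omega$, we write $f(V)$, $\lambda(V)$ and $\bar\lambda(V)$ for the sums over $V$, and $\Phi_V$ for the part of $\Phi$ coming from $V$.

*Step 1: A witness of bounded size.* Fix counts in $\mathcal A$. Move from 0 along a ray on which $\Phi(\theta\cdot x)$ exceeds $z$, and stop when it first equals $z$. Call the point reached $\theta$, and put $y_\omega=\theta\cdot x_\omega$.

The derivative along the ray is nonnegative there, so $\sum\lambda_\omega y_\omega e^{y_\omega}\le\sum f_\omega y_\omega$. With $\varphi(s)=se^s-e^s+1\ge0$, this gives

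$$\Phi(y)=z,\qquad\sum_\omega\lambda_\omega\varphi(y_\omega)\le z. \tag{7}$$

We will use the inequalities

$$\varphi(s)\ge\tfrac14\ \ (|s|\ge1),\qquad \varphi(s)\ge\tfrac{s^2}{7}\ \ (|s|\le2),\qquad e^s\le\varphi(s)+e-1. \tag{8}$$

The first follows from $\varphi'(s)=se^s$ and the values at $\pm1$. The second follows from the value at $-2$, because $\varphi(s)/s^2=\int_0^1we^{sw}\,dw$ is increasing. The third holds because $\varphi(s)-e^s$ is minimal at $s=1$.

In particular, $U_0=\{\omega:|y_\omega|\le1\}$ satisfies $\bar\lambda(\Omega\setminus U_0)\le5z$.

*Step 2: Guessing where the witness is small.* We construct a random set $U\subseteq\Omega$ without looking at the counts.

Start with an empty list of vectors. As long as the options whose vectors lie outside the span of the list have $\bar\lambda$-mass greater than $10z$, draw one of them with probability proportional to $\bar\lambda$ and append its vector. The list stays linearly independent, so there are at most $d$ draws.

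Next, assign to each listed vector an independent, uniformly random multiple of $1/k$ in $[-3/2,3/2]$. There are at most $4k$ choices for each vector. The values define a linear form on the span. Let $U$ consist of those $\omega$ for which $x_\omega$ lies in the span and the form has absolute value at most $3/2$ at $x_\omega$. Put $V=\Omega\setminus U$.

We claim that, for the counts fixed in Step 1, with probability at least $(8k)^{-d}$ we have

$$|y_\omega|\le2\ \text{ for all }\omega\in U,\qquad\bar\lambda(V)\le15z. \tag{9}$$

Each draw lies in $U_0$ with conditional probability at least $1/2$. So all draws do with probability at least $2^{-d}$.

Round the coordinates of $\theta$ to the nearest multiples of $1/k$, obtaining $\theta'$. Every $\theta'\cdot x_\omega$ is a multiple of $1/k$ and differs from $y_\omega$ by at most $1/2$. Given that all draws lie in $U_0$, the random form therefore agrees with $\theta'$ on the span with probability at least $(4k)^{-d}$.

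When both events occur, $|y|\le2$ on $U$. Moreover, each element of $V$ lies outside $U_0$ or has its vector outside the span. This proves the claim.

*Step 3: A short list of candidates.* From $U$, $\tau$ and $z$ alone we define three kinds of functions on $\Omega$.

(a) The first candidate is the indicator function $1_V$.

(b) For each $s\in\mathbb N^d$ with coordinate sum at most $27kz$, consider

$$\Psi_s(\vartheta)=s\cdot\vartheta-\sum_{\omega\in V}\bar\lambda_\omega e^{\vartheta\cdot x_\omega}.$$

If $\Psi_s$ is bounded above, choose $\vartheta_s$ with $\Psi_s(\vartheta_s)\ge\sup\Psi_s-z/8$, and include $(\vartheta_s\cdot x)1_V$.

(c) Let $K$ be the set of functions $h=(\vartheta\cdot x)1_U$ with $\max|h|\le2$ and $\sum\bar\lambda_\omega h_\omega^2\le8z$. It is the unit ball of a norm on a space of dimension at most $d$. Choose a maximal $1/2$-separated subset $\mathcal N\subseteq K$. Then $K\subseteq\mathcal N+\frac12K$, and comparing volumes gives $|\mathcal N|\le5^d$. Include $h/64$ for each $h\in\mathcal N$.

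Since $z\ge d$, the number of candidates is at most

$$1+\binom{\lfloor27kz\rfloor+d}{d}+5^d\le(231\,kz/d)^d.$$

*Step 4: One candidate fits well.* Assume $\mathcal A$ and (9). We show that some candidate has $\Phi\ge z/512$. Since $\Phi_U(y)+\Phi_V(y)=z$, the following cases are exhaustive.

*Case 1: $f(V)\ge27z$.* Then $\Phi(1_V)\ge27z-15(e-1)z\ge z$.

*Case 2: $f(V)<27z$ and $\Phi_V(y)\ge z/2$.* The vector $s=\sum_{\omega\in V}f_\omega x_\omega$ has coordinate sum at most $27kz$. The function $\Psi_s$ is bounded above, because $f_\omega>0$ implies $\bar\lambda_\omega>0$. By (7), (8) and (9),

$$\sum_{\omega\in V}\lambda_\omega e^{y_\omega}\le z+15(e-1)z\le27z.$$

The candidate $h$ belonging to $s$ thus satisfies

$$\begin{aligned}\Phi(h)&\ge\Psi_s(\vartheta_s)+\lambda(V)\\&\ge\Psi_s(\theta)+\lambda(V)-z/8\\&\ge\Phi_V(y)-0.004\cdot27z-z/8\ \ge\ z/4.\end{aligned}$$

*Case 3: $\Phi_U(y)\ge z/2$.* By (7), (8) and (9), we have $y1_U\in K$. The linear form $J(h)=\sum(f_\omega-\lambda_\omega)h_\omega$ satisfies $J(y1_U)\ge\Phi_U(y)\ge z/2$.

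The inclusion $K\subseteq\mathcal N+\frac12K$ implies $\max_{\mathcal N}J\ge\frac12\max_KJ$. So some $h\in\mathcal N$ has $J(h)\ge z/4$. Using $e^s-1-s\le s^2$ for $|s|\le1$, we find

$$\Phi(h/64)\ge\frac z{256}-\frac{8z}{64^2}=\frac z{512}.$$

*Step 5: Conclusion.* Draw $U$ independently of the counts. By Steps 2 and 4, some candidate has $\Phi\ge z/512$ with probability at least $(8k)^{-d}\Pr(\mathcal A)$. For each fixed $U$, Equation (6), Markov's inequality and a union bound show that this happens with probability at most $(231kz/d)^de^{-z/512}$. Hence

$$\Pr(\Lambda>z,\ t=\tau)\le(1848\,k^2z/d)^d\,e^{-z/512}.$$

The right side is at most $e^{-z/1024}$ for all $z\ge z_0=Cd\log(2k)$, with a suitable absolute constant $C$. For every $\tau$ of positive probability it follows that

$$\mathbb E[\Lambda\mid t=\tau]\le z_0+\int_0^\infty\min\Bigl\{1,\frac{e^{-z/1024}}{\Pr(t=\tau)}\Bigr\}dz=z_0+1024\Bigl(1+\log\frac1{\Pr(t=\tau)}\Bigr).$$

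Averaging over $\tau$ proves the theorem. □

We can now prove the main result.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $G$ be cycle-free, let $\mathcal T$ consist of $N$ independent trees from any $p^*\in\mathcal M$, and put*

$$\delta=C\,\frac{n\,|G|\log|G|}{N}.$$

1. *Every maximum-likelihood estimator $\hat p$ in $\mathcal M$ satisfies $\mathbb E\,D(\hat P\|P^*)\le\delta$.*
2. *Let $Q,Q'$ be any partitionings with $p^*\in\mathcal M(Q,Q')$, and let $\varepsilon\ge0$. If an estimator $\tilde p\in\mathcal M(Q,Q')$ has log-likelihood within $\varepsilon$ of the maximum on that model, then*
$$\mathbb E\,d_{TV}(\tilde P,P^*)\le\sqrt{2\delta+\varepsilon/N}.$$

*Proof.* Apply Theorem 7 to $p^*$, restricted to the options with $p^*_\omega>0$. Almost surely, no other option is observed. Every $p'$ in (5), extended by zeros, is a policy. So (5) follows from Lemma 1 and independence.

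Extend each $x_\omega$ by coordinates that indicate the decision $c(\omega)$. The dimension is then $O(n|G|)$, and we may take $k=|G|+1$. Together with Lemma 6, Theorem 7 gives $\mathbb E\Lambda\le N\delta$.

Choose weighted policies $p^{(j)}\to\hat p$ and $q^{(j)}\to p^*$. By (1), the function $h^{(j)}=\log(p^{(j)}/q^{(j)})$ is linear in the extended vectors. Therefore

$$\Lambda\ge\lim_j\Phi(h^{(j)})=\log\frac{L(\mathcal T,\hat p)}{L(\mathcal T,p^*)}-\sum_{\omega:\,p^*_\omega>0}m_{c(\omega)}(\hat p_\omega-p^*_\omega).$$

The last sum is at most 0 for each decision. By Lemma 4 we conclude that $\Lambda\ge N D(\hat P\|P^*)$, which proves the first claim.

For the second, note that $\log L(\mathcal T,\tilde p)\ge\log L(\mathcal T,p^*)-\varepsilon$. Applying Lemma 4 to both policies gives

$$D(\hat P\|\tilde P)\le D(\hat P\|P^*)+\varepsilon/N.$$

The triangle inequality, Pinsker's inequality $d_{TV}\le\sqrt{D/2}$ and Jensen's inequality now yield

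$$\mathbb E\,d_{TV}(\tilde P,P^*)\le\sqrt{\delta/2}+\sqrt{(\delta+\varepsilon/N)/2}\le\sqrt{2\delta+\varepsilon/N}.\qquad\square$$

The second part covers the weights computed in Theorem 5. Assouad's method (see [19]) shows that the dependence on $n$ and $N$ cannot be improved.

**Theorem 9.** *Let $G$ be cycle-free with $L(G)$ infinite. There is $c_G>0$ such that, for all sufficiently large $n$, all $N$, all $Q,Q'$ and every estimator $\tilde P$, some source $p^*\in\mathcal M(Q,Q')$ satisfies*

$$\mathbb E\,d_{TV}(\tilde P,P^*)\ge c_G\min\{1,\sqrt{n/N}\}.$$

*Proof.* By the pumping lemma there are $s=\Omega(n)$ disjoint pairs of lengths for which $S$ is feasible. Put $\eta^2=\min\{1,s/N\}/8$. For $\sigma\in\{-1,1\}^s$, give the two lengths of pair $j$ the probabilities $(1\pm\sigma_j\eta)/(2s)$, and set all weights $u$ and $g$ to 1. These policies belong to $\mathcal M(Q,Q')$.

If two sign vectors differ in one place, the divergence between their distributions of $N$ trees is

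$$\frac{N\eta}{s}\log\frac{1+\eta}{1-\eta}\le\frac{4N\eta^2}{s}\le\frac12.$$

Their total variation distance is thus at most $1/2$. For uniformly random $\sigma$, every guess of $\sigma_j$ is therefore wrong with probability at least $1/4$.

Guess $\sigma_j$ by comparing the probabilities that $\tilde P$ gives to the two lengths of pair $j$. Each wrong guess contributes at least $\eta/(2s)$ to the total variation distance between the length distributions. Hence the expected error, averaged over $\sigma$, is at least $\eta/8$. □

By Pinsker's inequality, the order $n/N$ in the first part of Theorem 8 is also optimal for $N\ge n$. Knowing the word lengths does not help in general. For $S\to AA$, $A\to aA\mid\epsilon$ and the model $\mathcal M$, the same proof applies to the $n+1$ root splits of a word of length $n$.

## 5. Application

We compare learned splits with the two alternatives considered in [3]. The first keeps all splits uniform. The second, which we call the *table estimator*, gives every observed decision the relative frequencies of its own options. The grammar $S\to SS\mid a$, which describes branching alone, already separates the three methods.

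**Theorem 10.** *Let $G$ have the rules $S\to SS\mid a$, and let $n\ge3$.*

1. *Let $P^*$ be any SCFG on $G$ with positive rule probabilities, conditioned on length $n$. Every policy with uniform splits has $d_{TV}(P,P^*)\ge1-O(n^{-1/3})$.*
2. *Let $P^*$ generate trees of length $n$ with uniform splits. The table estimator $\tilde P$ from $N$ independent trees has $\mathbb E\,d_{TV}(\tilde P,P^*)\ge1-O(1/n+N/n^2)$.*

*For both sources, maximum likelihood in $\mathcal M$ has expected total variation error $O(\sqrt{n/N})$.*

*Proof.* In the first case $P^*$ is uniform on the trees of length $n$. The number of trees of length $i$ is a Catalan number $K_i=\Theta(4^ii^{-3/2})$. For $i\le n/2$, the root split $(i,n-i)$ has probability $K_iK_{n-i}/K_n=O(i^{-3/2})$.

Consider the event that the tree has length $n$ and the smaller part of its root split is at most $n^{2/3}$. Its probability is $1-O(n^{-1/3})$ under $P^*$, and at most $2n^{2/3}/(n-1)$ under uniform splits. This proves the first claim.

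In the second case, the nodes of length greater than $n/2$ form a path. At each of them, with probability at least $1/2$, both children have at most $3/4$ of its length. Three such steps end the path. So the training set contains at most $6N$ such nodes in expectation.

A new tree from $P^*$ has a child of the root longer than $n/2$, except with probability at most $1/(n-1)$. This child uses a given split $(i,j)$ with $n/2<i+j<n$ with probability

$$\frac{2}{(n-1)(i+j-1)}=O(n^{-2}).$$

The table estimator generates only trees all of whose splits were observed. The expected $P^*$-probability of its support is therefore $O(1/n+N/n^2)$, which proves the second claim.

Both sources belong to $\mathcal M$ by Lemma 2, so Theorem 8 gives the last claim. □

**Table 1.** The three methods on $S\to SS\mid a$, for the worst source in $\mathcal M$ and large $n$.

| Splits | Parameters | Trees needed for expected total variation error below a small constant |
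|---|---|---|
| Uniform, as in [3] | $O(n)$ | no number suffices |
| Full tables | $\Theta(n^2)$ | $\Omega(n^2)$ |
| Learned weights | $\Theta(n)$ | $\Theta(n)$ |

## 6. Conclusions

For cycle-free grammars, maximum-likelihood training from parse trees needs neither uniform splits nor a consistent grouping of lengths. The model with ungrouped lengths contains the ordinary SCFGs as well as the LSCFGs, conditioned on length at most $n$. For a fixed grammar, training to any prescribed precision takes polynomial time. If the language is infinite and the source belongs to the model, the worst-case error has the best possible order in $n$ and $N$.

These results concern the distribution of trees. We have not measured the effect on the quality of RNA structure prediction, and we make no claim about training ambiguous grammars from unparsed words.

### 6.1. Possible Other Applications

Theorem 7 also applies to $N$ independent observations from a finite log-linear model. There is then a single decision, so $H(t)=0$. Suppose the feature vectors lie in $\mathbb N^d$ and have coordinate sum at most $k$. The proofs of Theorems 3 and 8 show that the maximum-likelihood estimator in the closure of the model satisfies

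$$\mathbb E\,D(\hat p\|p^*)\le C\,\frac{d\log(2k)}{N},$$

whatever the number of cells and however small their probabilities. For example, the model without three-way interaction on an $a\times b\times c$ contingency table has $k=3$, and its error is $O((ab+bc+ac)/N)$.
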